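\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\game}{\mathcal{G}}
\newcommand{\tc}{T_{\mathrm{cop}}}
\newcommand{\tr}{T_{\mathrm{rob}}}
\newcommand{\ac}{A_{\mathrm{cop}}}
\newcommand{\ar}{A_{\mathrm{rob}}}

\begin{document}
\begin{frontmatter}

\title{A short solution of Cops and Robbers games with randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generalized Probabilistic Cops and Robbers (GPCR) games are turn-based pursuit games of perfect information, with finitely many states and actions, in which a move may have a random outcome. Simard, Desharnais and Laviolette solved them with a recursion $w_n$: its $n$th term is the value of the game with $n$ turns, and its limit gives the value of the unbounded game together with optimal memoryless strategies. Their proof imports the memoryless determinacy of simple stochastic games. We give a short proof that imports no result on games. The bounded game is handled by the usual backward induction. For the unbounded game we use a strategy of Chatterjee, de Alfaro and Henzinger, and we replace its analysis by an extremal argument of a few lines. No discounting, end components, martingales or fixed point theorems are needed.
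\end{abstract}

\end{frontmatter}

\tableofcontents

\section{Introduction}

In the game of Quilliot \cite{Quilliot} and of Nowakowski and Winkler \cite{NW}, a cop and a robber take turns walking on a graph, and the cop tries to land on the robber. On a finite graph, the winner is found by computing, for $n=0,1,2,\dots$, the positions from which capture can be forced in $n$ turns. Bonato and MacGillivray \cite{BM} extended this method to a large family of deterministic games. Games involving chance, such as the pursuit of a drunk robber \cite{KP}, lie outside that family, and Simard, Desharnais and Laviolette \cite{SDL} introduced GPCR games to accommodate them.

The main result of \cite{SDL} is that a numerical recursion $w_n$ solves every GPCR game. It is stated in three steps in Section~2.4 of that paper. First, $w_n$ is the value of the game with $n$ turns, and the maximizing actions form an optimal strategy for the cops. Second, $w_n$ converges to the value of the unbounded game. Third, the limit satisfies the recursion's fixed point equation, and a suitable choice of maximizing actions in that equation is an optimal memoryless strategy. We prove all three.

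The first step is backward induction, and we claim nothing new about it. The difficulty lies in the cops' memoryless strategy. An action may preserve the probability of winning without bringing the capture any closer, and a memoryless player may repeat it forever. In \cite{SDL}, the existence of a good choice is obtained by translating the game into a simple stochastic game and quoting the theorem that such games have optimal memoryless strategies \cite{Condon,Shapley}.

That theorem has many proofs. The classical one solves discounted games and lets the discount vanish \cite{Shapley,Blackwell,LL}; Kiefer, Mayr, Shirmohammadi and Totzke \cite{KMST} give a concise version of discounting from first principles. Other approaches order the random vertices \cite{GH} or improve strategies repeatedly \cite{BEKP}. The closest to ours is that of Chatterjee, de Alfaro and Henzinger \cite[Section~4]{CAH}, who work with simultaneous moves. In each state, they play the action that was optimal when the recursion last increased at that state. They analyse this strategy through its value classes and the end components of the Markov decision process that it induces.

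We keep their strategy and dispense with that analysis. Suppose that the strategy guarantees less than $w_n$. Among the states where the shortfall is largest, consider one where the recursion stopped increasing earliest. A single step of the recursion then produces a state with the same shortfall where it stopped earlier still. This is the whole of Lemma~\ref{lem:compare}, and this proof, which we have not seen elsewhere, is our contribution.

Section~\ref{sec:model} recalls the model and the recursion. Section~\ref{sec:solve} states and proves the theorem, and then compares the proof with earlier ones. Section~\ref{sec:conclusion} concludes.

\section{The abstract game and its recursion}\label{sec:model}

We use the model of \cite{SDL}. There, a state lists the cops' positions, the robbers' positions and possibly other data. This decomposition will play no role.

\begin{definition}
A \emph{GPCR game} $\game=(S,i_0,F,A,\tc,\tr)$ consists of:
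\begin{enumerate}
\item a finite set $S$ of states, an initial state $i_0\in S$ and a set $F\subseteq S$ of final states;
\item a finite set $A$ of actions and, for each $s\in S$, non-empty sets $\ac(s)\subseteq A$ and $\ar(s)\subseteq A$ of actions playable by the cops and by the robbers;
\item probability distributions $\tc(s,a,\cdot)$ and $\tr(s,b,\cdot)$ on $S$, for $s\in S$, $a\in\ac(s)$ and $b\in\ar(s)$. If $s\in F$, they are concentrated on $s$.
\end{enumerate}
In a \emph{turn} from state $s$, the cops choose $a\in\ac(s)$ and a state $s'$ is drawn from $\tc(s,a,\cdot)$. The robbers then choose $b\in\ar(s')$, and the next turn starts from a state $s''$ drawn from $\tr(s',b,\cdot)$. The cops win if $F$ is reached. The game stopped after $n$ turns is denoted $\game_n$.
\end{definition}

\subsection{Strategies and winning probabilities}

A \emph{history} is a finite sequence $s_0a_0s_1\dots s_j$ of states and actions. A \emph{strategy} for a team assigns a playable action to each history at which that team is to move. It is \emph{memoryless} if the action depends only on the current state. It is a \emph{finite horizon} strategy if the action depends only on the current state and the number of turns left. The letters $\sigma$ and $\tau$ denote strategies of the cops and of the robbers, respectively.

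Let $p_n(s,\sigma,\tau)$ be the probability of being in $F$ after $n$ turns, starting from $s$. As $F$ is never left, this is non-decreasing in $n$, and its limit $p_\infty(s,\sigma,\tau)$ is the probability of capture in $\game$. Conditioning on the first turn gives, for $n\geq1$,
\begin{equation}\label{eq:turn}
p_n(s,\sigma,\tau)=\sum_{s'\in S}\tc(s,a,s')\sum_{s''\in S}\tr(s',b,s'')\,p_{n-1}(s'',\sigma',\tau').
\end{equation}
Here $a=\sigma(s)$ and $b=\tau(sas')$, while $\sigma'(h)=\sigma(sas'bh)$ and $\tau'(h)=\tau(sas'bh)$ are the continuations of the two strategies. The sums are finite, so \eqref{eq:turn} also holds with $p_\infty$ on both sides.

To solve $\game_n$ from $s$, it is enough to find a number $v$ and strategies $\sigma^*,\tau^*$ with
\[
p_n(s,\sigma,\tau^*)\leq v\leq p_n(s,\sigma^*,\tau)\qquad\text{for all }\sigma,\tau.
\]
The max-min and the min-max of $p_n$ then both equal $v$, whether they are taken over all strategies or over smaller classes containing $\sigma^*$ and $\tau^*$. We call $v$ the \emph{value} and the two strategies \emph{optimal}. The same applies to $\game$, with $p_\infty$.

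\subsection{The recursion}

For $f:S\to\mathbb{R}$, $s\in S$ and $a\in\ac(s)$, let
\begin{equation}\label{eq:Q}
Q(s,a,f):=\sum_{s'\in S}\tc(s,a,s')\min_{b\in\ar(s')}\sum_{s''\in S}\tr(s',b,s'')f(s'').
\end{equation}
Averages and minima preserve order and commute with the addition of a constant. Since $f\leq g+\max(f-g)$, it follows that
\begin{equation}\label{eq:gap}
Q(s,a,f)-Q(s,a,g)\leq\max_{t\in S}\bigl(f(t)-g(t)\bigr).
\end{equation}
In particular, $Q(s,a,\cdot)$ is monotone and continuous.

Let $w_0$ be the indicator function of $F$ and, for $n\geq1$, let
\begin{equation}\label{eq:wn}
w_n(s):=\max_{a\in\ac(s)}Q(s,a,w_{n-1}).
\end{equation}
If $s\in F$, then $Q(s,a,f)=f(s)$. Thus $w_n=1$ on $F$, and \eqref{eq:wn} is the recursion of \cite{SDL}. All values lie in $[0,1]$, so $w_0\leq w_1$, and monotonicity gives $w_n\leq w_{n+1}$ for every $n$. Hence $w_\infty:=\lim_n w_n$ exists, and by continuity
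\begin{equation}\label{eq:winf}
w_\infty(s)=\max_{a\in\ac(s)}Q(s,a,w_\infty)\quad\text{for all }s\in S,\qquad w_\infty=1\text{ on }F.
\end{equation}

\section{Solving the game}\label{sec:solve}

\subsection{The main theorem}

All the strategies that we need are read from the recursion. In the following definition, ties are broken arbitrarily, once and for all.

\begin{definition}\label{def:strategies}
For $k\geq1$, let $\alpha(s,k)$ be an action attaining the maximum that defines $w_k(s)$, and let $\beta(s',k)$ attain the minimum at $s'$ in \eqref{eq:Q} for $f=w_{k-1}$. Let $\alpha(s,0)$ be any action of $\ac(s)$.
\begin{enumerate}
\item The finite horizon strategies $\alpha^n$ and $\beta^n$ of $\game_n$ play $\alpha(\cdot,k)$ and $\beta(\cdot,k)$ when $k$ turns are left, counting the current one.
\item The memoryless strategy $\tau_\infty$ plays in $s'$ an action attaining the minimum at $s'$ in \eqref{eq:Q} for $f=w_\infty$.
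\item The memoryless strategy $\sigma_n$, taken from \cite{CAH}, is
\[
\sigma_n(s):=\alpha(s,\ell_n(s)),\qquad\text{where }\ \ell_n(s):=\min\{k\geq0: w_k(s)=w_n(s)\}.
\]
\end{enumerate}
\end{definition}

In other words, $\sigma_n$ is obtained by storing one action per state while computing $w_1,\dots,w_n$, and overwriting it only when the value of that state strictly increases.

\begin{theorem}\label{thm:main}
Let $\game$ be a GPCR game. The following inequalities hold for every state $s$ and all strategies $\sigma$ and $\tau$.
\begin{enumerate}
\item For every $n\geq0$,
\[
p_n(s,\sigma,\beta^n)\leq w_n(s)\leq p_n(s,\alpha^n,\tau).
\]
Thus $\game_n$ has value $w_n(s)$ from $s$, and $\alpha^n$ and $\beta^n$ are optimal.
\item For every $n\geq0$, we have $w_n(s)\leq p_\infty(s,\sigma_n,\tau)$.
\item There is an integer $N$, independent of $s$, $\sigma$ and $\tau$, such that for $n\geq N$,
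\[
p_\infty(s,\sigma,\tau_\infty)\leq w_\infty(s)\leq p_\infty(s,\sigma_n,\tau).
\]
Thus $\game$ has value $w_\infty(s)$ from $s$, and the memoryless strategies $\sigma_n$ and $\tau_\infty$ are optimal. Moreover, for these $n$, the action $\sigma_n(s)$ attains the maximum in \eqref{eq:winf}.
\end{enumerate}
\end{theorem}

The second item links the other two. It says that any probability the cops can secure in $n$ turns by watching the clock, they can also secure without a clock if they are given unlimited time. It rests on the next lemma.

\begin{lemma}\label{lem:compare}
Let $n\geq0$, and let $g:S\to\mathbb{R}$ satisfy $g\geq w_0$ and $g(s)\geq Q(s,\sigma_n(s),g)$ for all $s\in S$. Then $g\geq w_n$.
\end{lemma}

\begin{proof}
Let $\delta$ be the maximum of $w_n-g$. Among the states attaining it, choose $s$ with $k:=\ell_n(s)$ smallest. Suppose that $k\geq1$. Then $w_n(s)=w_k(s)=Q(s,\sigma_n(s),w_{k-1})$, so \eqref{eq:gap} provides a state $t$ such that
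\begin{align*}
\delta&\leq Q(s,\sigma_n(s),w_{k-1})-Q(s,\sigma_n(s),g)\\
&\leq w_{k-1}(t)-g(t)\ \leq\ w_n(t)-g(t)\ \leq\ \delta.
\end{align*}
Equality holds throughout. Hence $t$ attains $\delta$ and $\ell_n(t)\leq k-1$, contrary to the choice of $s$. Therefore $k=0$, and $\delta=w_0(s)-g(s)\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Item 1.} We use induction on $n$, for all $s$, $\sigma$ and $\tau$ at once. For $n=0$, the three terms equal $w_0(s)$. For $n\geq1$, the continuations of $\alpha^n$ and $\beta^n$ are $\alpha^{n-1}$ and $\beta^{n-1}$. Inserting the induction hypothesis in \eqref{eq:turn} gives
\begin{align*}
p_n(s,\alpha^n,\tau)&\geq Q(s,\alpha(s,n),w_{n-1})=w_n(s),\\
p_n(s,\sigma,\beta^n)&\leq Q(s,\sigma(s),w_{n-1})\leq w_n(s).
\end{align*}

\emph{Item 2.} Let $g(s):=\inf_\tau p_\infty(s,\sigma_n,\tau)$, so that $g\geq w_0$. Being memoryless, $\sigma_n$ is its own continuation. Equation~\eqref{eq:turn} for $p_\infty$ therefore gives $p_\infty(s,\sigma_n,\tau)\geq Q(s,\sigma_n(s),g)$ for every $\tau$. Taking the infimum yields $g(s)\geq Q(s,\sigma_n(s),g)$, and Lemma~\ref{lem:compare} gives $g\geq w_n$.

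\emph{Item 3.} We show by induction on $m$ that $p_m(s,\sigma,\tau_\infty)\leq w_\infty(s)$ for all $s$ and $\sigma$. For $m=0$, this is $w_0\leq w_\infty$. For $m\geq1$, Equations~\eqref{eq:turn} and \eqref{eq:winf} give
\begin{equation}\label{eq:robbers}
p_m(s,\sigma,\tau_\infty)\leq Q(s,\sigma(s),w_\infty)\leq w_\infty(s).
\end{equation}
Letting $m\to\infty$ shows that \eqref{eq:robbers} also holds for $p_\infty$, which proves the left inequality.

There are finitely many memoryless strategies. Hence there is an $N$ such that each $\sigma_n$ with $n\geq N$ equals $\sigma_m$ for infinitely many $m$. By Item~2, $p_\infty(s,\sigma_n,\tau)\geq w_m(s)$ for all these $m$, and the right inequality follows in the limit. Together with \eqref{eq:robbers}, it gives
\[
w_\infty(s)\leq p_\infty(s,\sigma_n,\tau_\infty)\leq Q(s,\sigma_n(s),w_\infty)\leq w_\infty(s),
\]
so $\sigma_n(s)$ attains the maximum in \eqref{eq:winf}.
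\end{proof}

Taking $s=i_0$ recovers the formulation of \cite{SDL}. The cops can win with probability at least $p$ in $n$ turns exactly when $w_n(i_0)\geq p$, and the values of the games $\game_n$ converge to that of $\game$. Since $p_\infty\geq p_n$, any optimal strategy of the cops in $\game_n$, continued arbitrarily, secures $w_n(i_0)$ in $\game$. For each $\epsilon>0$, it is thus $\epsilon$-optimal in $\game$ once $n$ is large enough.

\begin{remark}
As in \cite{SDL}, our strategies are deterministic. The theorem remains true if the opposing strategies $\sigma$ and $\tau$ choose their actions at random. Equation~\eqref{eq:turn} is then averaged over the opponent's action, and each bound that we derived from it holds for every such action.
\end{remark}

\subsection{Example: the role of ties}

One small game shows why the cops need a rule for choosing among maximizing actions, and why the assertion on $\epsilon$-optimality concerns the cops only.

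\begin{example}
Let $S=\{x,y,z,e,j\}$, with $i_0=x$ and $F=\{j\}$. In $x$, the cops may wait or move to $y$. In $y$, the robbers must move either to $z$ or to the escape state $e$. In $z$, the cops may wait or move to the jail $j$. All other moves leave the state unchanged.

We have $w_n(z)=1$ for all $n\geq1$. Both actions in $z$ attain the maximum in \eqref{eq:winf}, but cops who always wait never win. The strategy $\sigma_n$ avoids this for $n\geq1$, because $\ell_n(z)=1$ and only the move to $j$ attains $w_1(z)$.

From $x$, the value is $0$ for every horizon, since the robbers can answer $y$ with $e$. On the last turn of $\game_n$, however, moving from $y$ to $z$ costs them nothing, and $\beta^n$ may prescribe it. Cops who wait $n-1$ turns and then move to $y$ will capture them on turn $n+1$. So an optimal strategy of the robbers in $\game_n$ may lose $\game$ with certainty, however it is continued.
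\end{example}

\subsection{Comparison with earlier proofs}

Besides backward induction, the proof in \cite{SDL} uses a theorem on the values of finite horizon Markov games, a reduction to simple stochastic games, the memoryless determinacy of those games, and the Knaster--Tarski theorem. It observes that not every maximizing action in \eqref{eq:winf} will do, without giving a rule for selecting one. The proof above uses none of these results and supplies such a rule.

Item~1 and the robbers' half of Item~3 are standard. The direct proofs in the literature differ from ours in how they treat the cops.

\begin{enumerate}
\item Chatterjee, de Alfaro and Henzinger \cite{CAH} first make the states of value zero absorbing. They show that under $\sigma_n$ the play has a positive probability of moving to a state with a higher value, or with the same value and a lower $\ell_n$. Using end components, they deduce that the play is absorbed almost surely, and from this that the strategy secures $w_n$. K\v{r}et\'insk\'y, Meggendorfer and Weininger \cite{KMW} prove that strategies read from value iteration are eventually optimal, and they likewise examine the bottom strongly connected components that these strategies induce. Lemma~\ref{lem:compare} requires no information about where the play goes in the long run, and states of value zero need no special treatment.

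\item Discounting forces absorption by changing the game. In the version of \cite[Section~5]{KMST}, each move leaks a small probability to a losing sink. The leaky game is solved as a safety game by a submartingale argument, safety is identified with reachability up to a null set, and the loss caused by the leaks is estimated. Our proof has no auxiliary game, no small parameter and no error term.
\end{enumerate}

Apart from the strategy $\sigma_n$, we have borrowed two familiar devices. Examining the states where the difference of two functions is largest is the discrete maximum principle. It is commonly used to compare fixed points of games, for example in \cite{KKKW}, where it is combined with end components. Here, minimizing $\ell_n$ over those states ends the argument at once. Passing to a strategy that occurs infinitely often is the usual last step of the discounting method \cite{Blackwell,LL}.

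\begin{remark}
The papers \cite{CAH,KMST} allow simultaneous moves, but the brevity of Lemma~\ref{lem:compare} does not come from excluding them. In a simultaneous game with finitely many states and actions, let $a$ range over the cops' mixed actions, and let $Q(s,a,f)$ be the least expected value of $f$ after one turn, over the robbers' actions. The maximum in \eqref{eq:wn} is attained by compactness, and \eqref{eq:gap} still holds. The proofs of the lemma and of Item~2 then show, unchanged, that the randomized memoryless strategy $\sigma_n$ secures $w_n$. Item~3 does not carry over, as there are infinitely many such strategies.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have solved GPCR games, with and without a bound on the number of turns, from the first-turn identity \eqref{eq:turn} and the inequality \eqref{eq:gap}. The one delicate point, finding a memoryless strategy with which the cops do not stall, is settled by an extremal choice of state. This strategy comes with the computation of $w_n$ and requires storing only one action per state. It secures $w_n$ at every stage and is optimal from some stage on. The proof gives no bound on that stage, and it uses the finiteness of both the state set and the action set.

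\end{document}
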